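# Sparsified Distributed Convex Optimization on Random Graphs at the Average Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper proves that random sparsification can make distributed convex optimization polynomially cheaper than every method that exchanges dense vectors. Suppose that, at every point, the eigenvalues of each local Hessian have arithmetic mean at most $\bar L$ and harmonic mean at least $\bar\mu$. We give a primal-dual algorithm that solves the $d$-dimensional problem in $\tilde O(d\sqrt{\bar L/\bar\mu}/\gamma)$ gossip steps on i.i.d. random graphs with spectral gap $\gamma$, using one number per message. The usual condition number may exceed $\bar L/\bar\mu$ by a factor of order $d^2$. The algorithm needs a shared random seed, synchronized iterations and approximate local minimizations. For two agents and a class with $\bar L/\bar\mu=4$, it uses $O(d\log^3 d)$ bits, whereas any protocol that sends at least $d$ bits per round needs $\tilde\Omega(d^{4/3})$. We also treat nonsmooth problems in which each agent has its own private geometry.**

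## I. INTRODUCTION

Suppose that $n$ agents wish to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the convex function $f_i$ is known only to agent $i$. For large $d$, the main cost is the number of scalars transmitted.

Yau and Wai [1] proposed a primal-dual method in which both ends of a random edge apply the same random mask to their messages. They proved almost sure convergence, and rates followed in [2]. These results show that sparsification can be tolerated. They leave open how much it can save once the extra iterations are counted.

The benchmark is set by accelerated methods. For $L$-smooth, $\mu$-strongly convex functions with $\kappa=L/\mu$, they send $\tilde O(d\sqrt\kappa)$ numbers, times a network factor, on fixed [3] and random [4] graphs. Their round count is optimal in $\kappa$ under span assumptions [3], [5]. Sparsified methods match this total [6], and in span models a generic compressor does not improve its worst case [7]. Independent compressors can save a factor of up to $\sqrt n$ on the uplink to a server [8].

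Further savings come from the Hessian spectrum. Accelerated coordinate descent [9] and matrix-aware compression [10] replace $L$ by an average curvature. The closest result is CORE [11], which uses shared Gaussian projections and reports $\tilde O(\operatorname{tr}(H^{1/2})/\sqrt\mu)$ numbers for quadratics with Hessian $H$. These bounds average over the large eigenvalues but still pay for the smallest one. Applied to the dual problem, they do the opposite.

We average over both ends at once. Suppose that $H_i(x):=\nabla^2f_i(x)\succ0$ satisfies

$$\operatorname{tr}H_i(x)\le d\bar L,\qquad \operatorname{tr}H_i(x)^{-1}\le d/\bar\mu\qquad\text{for all } i,x,\tag{2}$$

and call $\bar\kappa=\bar L/\bar\mu$ the *average condition number*. The eigenvectors may differ between agents and vary with $x$. The contributions are as follows.

- We develop a two-sided sparsified primal-dual (TSPD) algorithm. Under (2), it needs $\tilde O(d\sqrt{\bar\kappa})$ scalar averaging operations, each carried out by gossip with finite precision (Theorems IV.3 and IV.4). To our knowledge, no earlier bound is free of both extreme eigenvalues in this way.
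- For two agents and $\bar\kappa=4$, we show that short messages are necessary for near-optimal communication (Theorem V.1). The lower bound allows arbitrary encodings and unlimited computation.
- For nonsmooth problems, we bound the communication by Gaussian widths of private sets (Theorem IV.6). For instance, if the agents hold intersecting convex bodies with identity covariance, then $\tilde O(d/\varepsilon)$ scalar averages find a point with expected average relative violation $\varepsilon$.

To see the size of the gain, let the Hessians have eigenvalues $d/j$ and $j/d$ for $j=1,\dots,d/2$. Then $d\sqrt\kappa=d^2$, and $\operatorname{tr}(H^{1/2})/\sqrt\mu$ and its dual analogue are of order $d^{3/2}$. In contrast, $d\sqrt{\bar\kappa}=O(d\log d)$.

There are restrictions. Condition (2) concerns each $f_i$, while primal methods need strong convexity only of $f$. The bound in [11] can be smaller than ours on quadratics whose only outliers are large. Unlike [1], TSPD is synchronous and has an inner gossip loop.

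**Notations.** Norms are Euclidean. We write $\phi^*$ for the convex conjugate and $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. For a compact set $K$, let $h_K(v)=\max_{x\in K}\langle v,x\rangle$. Its Gaussian width is $\ell(K)=\mathbb E h_K(u)$, where $u\sim\mathcal N(0,I)$. Bold letters stack the vectors of all agents. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors.

## II. PROBLEM STATEMENT

The agents are the vertices of a connected graph with incidence matrix $A$. Each gossip step activates a random set of edges, independently of the past and with a fixed law. Edge $e$ is active with probability $\alpha_e>0$, and the active subgraph has degree at most $\Delta$. Edges within one step may be dependent.

If $\mathcal L$ is the Laplacian of the active subgraph, set

$$W=I-\frac{\mathcal L}{2\Delta},\qquad \gamma=\frac{\lambda_2(A^\top \mathrm{Diag}(\alpha)A)}{2\Delta}.$$

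Since $0\preceq W\preceq I$, we have $W^2\preceq W$. Hence

$$\mathbb E\|Wv\|^2\le(1-\gamma)\|v\|^2\qquad\text{for } v\perp\mathbf 1.\tag{3}$$

Except where stated otherwise, each $f_i$ is differentiable and strongly convex. Agent $i$ can approximate $\nabla f_i$ and

$$\nabla f_i^*(\lambda)=\arg\min_x\{f_i(x)-\langle\lambda,x\rangle\}.$$

An unbiased stochastic gradient oracle with bounded variance provides both, to any mean-square accuracy, through minibatches and local gradient descent. We count only communication. The agents share a random seed and know the scalar constants in the assumptions.

Let $x^\star$ solve (1) and put $\lambda_i^\star=\nabla f_i(x^\star)$. Write $\mathbf x^\star=(x^\star,\dots,x^\star)$ and $F(\mathbf x)=\sum_if_i(x_i)$. Let $\Pi$ be the orthogonal projection that replaces each agent's vector by the network average. Optimality gives

$$(I-\Pi)\mathbf x^\star=0,\qquad \Pi\boldsymbol\lambda^\star=0.\tag{4}$$

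## III. ALGORITHM DEVELOPMENT

A step in a random direction encounters the average curvature of a function. Random changes to a primal variable are therefore governed by $\operatorname{tr}H_i$, and random changes to a dual variable by $\operatorname{tr}H_i^{-1}$. To use both facts, we measure progress by

$$V(\mathbf x,\boldsymbol\lambda)=V_p(\mathbf x)+V_d(\boldsymbol\lambda):=D_F(\mathbf x,\mathbf x^\star)+D_{F^*}(\boldsymbol\lambda,\boldsymbol\lambda^\star).$$

This function contains no Euclidean distance term, which is where an extreme eigenvalue usually enters. Driving such a function with both a gradient and a conjugate gradient is an idea from Hamiltonian descent [12].

Each iteration begins with a local step:

$$\begin{aligned}
\mathbf g&=\nabla F(\mathbf x),& \hat{\boldsymbol\lambda}&=(1-\eta)\boldsymbol\lambda+\eta\mathbf g,\\
\mathbf y&=\nabla F^*(\hat{\boldsymbol\lambda}),& \hat{\mathbf x}&=(1-\eta)\mathbf x+\eta\mathbf y,\qquad \hat{\mathbf g}=\nabla F(\hat{\mathbf x}).
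\end{aligned}\tag{5}$$

It contracts $V$ up to a cross term of unknown sign. The communication step cancels that term using the residual of (4),

$$\mathbf w=(I-\Pi)\mathbf y+\Pi\hat{\mathbf g}=\mathbf y-\Pi(\mathbf y-\hat{\mathbf g}).$$

The agents draw a common random matrix $S\in\mathbb R^{m\times d}$, with $m\le d$, such that $Q=S^\top S$ has mean $I$. They then set

$$x_i^+=\hat x_i-2\eta Qw_i,\qquad \lambda_i^+=\hat\lambda_i+\eta(\hat g_i-g_i)-2\eta Qw_i.\tag{6}$$

As in [1], a shared linear mask commutes with averaging. Thus (6) requires only the average of the $m$-vectors $S(y_i-\hat g_i)$.

**Choice of Sparsifier.** The *rotated sparsifier* keeps $m$ coordinates in a uniformly random orthonormal basis. Here $S=\sqrt{d/m}\,U$, where $U$ has random orthonormal rows. The *coordinate sparsifier* picks coordinate $k$ with probability $\pi_k$ and uses $S=e_k^\top/\sqrt{\pi_k}$.

**Implementation on Random Graphs.** We approximate the average by randomized gossip [13]. Below, $[\cdot]$ rounds each entry to the nearest multiple of $\delta$.

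> **Algorithm 1** TSPD (at agent $i$)
>
> Set $x_i=\lambda_i=0$. Repeat $T$ times:
> 1. Compute $g_i,\hat\lambda_i,y_i,\hat x_i,\hat g_i$ by (5).
> 2. Draw a fresh $S$ from the shared seed and set $s_i=S(y_i-\hat g_i)$.
> 3. For $R$ gossip steps, exchange $[s_i]$ with the active neighbors $j$ and set $s_i\leftarrow s_i+\frac1{2\Delta}\sum_j([s_j]-[s_i])$.
> 4. Apply (6) with $S^\top(Sy_i-s_i)$ in place of $Qw_i$.
>
> Output $x_i$.

## IV. CONVERGENCE ANALYSIS

The analysis uses one condition that links the functions to the sparsifier.

**Assumption IV.1** (Two-Sided Expected Smoothness). *There are $L_Q,L_Q^*$ such that, for all $i$ and all $z,v\in\mathbb R^d$,*

$$\mathbb E D_{f_i}(z+Qv,z)\le\tfrac{L_Q}2\|v\|^2,\qquad \mathbb E D_{f_i^*}(z+Qv,z)\le\tfrac{L_Q^*}2\|v\|^2.$$

*We set $\nu=(L_QL_Q^*)^{1/2}$.*

Replacing $f_i(x)$ by $f_i(cx)$ multiplies $L_Q$ by $c^2$ and divides $L_Q^*$ by $c^2$. The algorithm is always run, and Theorems IV.3 and IV.4 are stated, in the scale where $L_Q=L_Q^*=\nu$.

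By Jensen's inequality, both bounds also hold with $Q=I$. So $f_i$ and $f_i^*$ are $\nu$-smooth and $1/\nu$-strongly convex, and $\nu\ge1$.

**Proposition IV.2.** *Let each $f_i$ be $C^2$.*

*(a) If (2) holds and $\mu I\preceq H_i(x)\preceq LI$, the rotated sparsifier satisfies Assumption IV.1 with*

$$L_Q=L+\frac{3d\bar L}{m},\qquad L_Q^*=\frac1\mu+\frac{3d}{m\bar\mu}.$$

*Under (2) alone we may take $L=d\bar L$ and $\mu=\bar\mu/d$, so $m=1$ gives $\nu=4d\sqrt{\bar\kappa}$.*

*(b) Suppose $[H_i(x)]_{kk}\le a_k$ and $[H_i(x)^{-1}]_{kk}\le b_k$ for all $i,x,k$. After a diagonal rescaling, the coordinate sparsifier with $\pi_k\propto\sqrt{a_kb_k}$ satisfies Assumption IV.1 with $\nu=\sum_k\sqrt{a_kb_k}$.*

*In both cases $\|Q\|\le\nu$.*

*Proof.* The Hessians of $f_i^*$ are the inverses of those of $f_i$. It therefore suffices to treat $\phi=f_i$.

(a) Let $\Gamma$ be a standard Gaussian $m\times d$ matrix, and let $P$ project onto its row space. Rotation invariance and a comparison of traces give $\mathbb E[\Gamma^\top\Gamma/m\mid P]=(d/m)P$, which has the law of $Q$. By Jensen's inequality, we may replace $Q$ by $\Gamma^\top\Gamma/m$.

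For $v\ne0$, the vector $\Gamma^\top\Gamma v/m$ has the law of

$$\frac\chi m v+tu,\qquad t=\frac{\sqrt\chi\,\|v\|}{m}.$$

Here $\chi$ is chi-squared with $m$ degrees of freedom, and $u$ is an independent standard Gaussian vector on $v^\perp$.

Put $\tau=d\bar L$. Gaussian integration by parts gives $\frac{d}{ds}\mathbb E\phi(z'+su)\le s\tau$ for any fixed $z'$ and $s\ge0$. Conditioning on $\chi$ and taking $z'=z+\chi v/m$, we obtain

$$\mathbb E D_\phi(z'+tu,z)\le\mathbb E\Big[D_\phi(z',z)+\frac{t^2\tau}2\Big]\le\frac{\|v\|^2}2\Big[\Big(1+\frac2m\Big)\min\{L,\tau\}+\frac\tau m\Big].$$

The last bracket is at most $L+3\tau/m$. Also $\|Q\|=d/m\le\nu$, because $\bar\kappa\ge1$.

(b) Rescale so that $a_k=b_k$. This preserves $a_kb_k$ and gives $\pi_k=a_k/\nu$. Then

$$\mathbb E D_\phi(z+Qv,z)\le\sum_k\frac{a_kv_k^2}{2\pi_k}=\frac\nu2\|v\|^2.$$

Since $H_{kk}(H^{-1})_{kk}\ge1$, we have $a_k\ge1$ and $\|Q\|\le\nu$. ∎

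In least squares, $H_{kk}(H^{-1})_{kk}$ is the variance inflation factor of feature $k$.

**Exact Averaging.** We first analyze the ideal iteration.

**Theorem IV.3.** *Under Assumption IV.1, the update (5)–(6) with $\eta=1/(3\nu)$ satisfies, from every state,*

$$\mathbb E V(\mathbf x^+,\boldsymbol\lambda^+)\le\Big(1-\frac1{3\nu}\Big)V(\mathbf x,\boldsymbol\lambda).$$

*Proof.* Write

$$\mathbf a=\hat{\mathbf g}-\boldsymbol\lambda^\star=\nabla V_p(\hat{\mathbf x}),\qquad \mathbf b=\mathbf y-\mathbf x^\star=\nabla V_d(\hat{\boldsymbol\lambda}),\qquad \mathbf e=\hat{\mathbf g}-\mathbf g.$$

1) Convexity and $\nu$-smoothness give

$$V_p(\mathbf x)\ge V_p(\hat{\mathbf x})+\langle\mathbf a,\mathbf x-\hat{\mathbf x}\rangle+\frac{\|\mathbf e\|^2}{2\nu},\qquad 0\ge V_p(\hat{\mathbf x})+\langle\mathbf a,\mathbf x^\star-\hat{\mathbf x}\rangle.$$

Combine these with weights $1-\eta$ and $\eta$, and argue in the same way for $V_d$. By (5),

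$$V_p(\hat{\mathbf x})\le(1-\eta)V_p(\mathbf x)+\eta\langle\mathbf a,\mathbf b\rangle-\frac{1-\eta}{2\nu}\|\mathbf e\|^2,\tag{7}$$

$$V_d(\hat{\boldsymbol\lambda})\le(1-\eta)V_d(\boldsymbol\lambda)+\eta\langle\mathbf a-\mathbf e,\mathbf b\rangle.\tag{8}$$

2) Applying Assumption IV.1 to each agent in (6) gives

$$\mathbb E V_p(\mathbf x^+)\le V_p(\hat{\mathbf x})-2\eta\langle\mathbf a,\mathbf w\rangle+2\nu\eta^2\|\mathbf w\|^2.\tag{9}$$

The dual increment has two parts. Convexity gives $D_\phi(z+v+v',z)\le\frac12D_\phi(z+2v,z)+\frac12D_\phi(z+2v',z)$, so

$$\mathbb E V_d(\boldsymbol\lambda^+)\le V_d(\hat{\boldsymbol\lambda})+\eta\langle\mathbf b,\mathbf e-2\mathbf w\rangle+\nu\eta^2\|\mathbf e\|^2+4\nu\eta^2\|\mathbf w\|^2.\tag{10}$$

3) By (4), $\mathbf w=(I-\Pi)\mathbf b+\Pi\mathbf a$. As $\Pi$ is an orthogonal projection,

$$\langle\mathbf a+\mathbf b,\mathbf w\rangle=\langle\mathbf a,\mathbf b\rangle+\|\mathbf w\|^2.$$

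When (7)–(10) are added, this identity cancels all the cross terms:

$$\mathbb E V^+\le(1-\eta)V-(2\eta-6\nu\eta^2)\|\mathbf w\|^2-\Big(\frac{1-\eta}{2\nu}-\nu\eta^2\Big)\|\mathbf e\|^2.$$

Both coefficients in parentheses are nonnegative for $\eta=1/(3\nu)$. ∎

**Random Graphs and Finite Precision.** The errors in Algorithm 1 cost only logarithmic factors.

**Theorem IV.4.** *Let Assumption IV.1 hold with $\|Q\|\le\nu$. Suppose $\|\mathbf x^\star\|^2+\|\boldsymbol\lambda^\star\|^2\le B^2$ and $0<\varepsilon\le B$. Put $\Lambda=\log\frac{2nd\nu B}{\gamma\varepsilon}$. For a sufficiently large absolute constant $C$, set*

$$\eta=\frac1{3\nu},\qquad T=\lceil C\nu\Lambda\rceil,\qquad R=\lceil C\Lambda/\gamma\rceil,\qquad\delta=\varepsilon e^{-C\Lambda}.$$

*Suppose that each local evaluation has root-mean-square error at most $\delta$, conditionally on the past. Then the output of Algorithm 1 satisfies $\mathbb E\|\mathbf x-\mathbf x^\star\|^2\le\varepsilon^2$, and each transmitted number takes $O(\Lambda)$ bits in expectation.*

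*In particular, for $C^2$ functions satisfying (2), it suffices to run $O(d\sqrt{\bar\kappa}\,\Lambda^2/\gamma)$ gossip steps with one number per message.*

*Proof.* Let $\mathbf z=(\mathbf x,\boldsymbol\lambda)$, and let $v_t^2$ be the expectation of $V$ after $t$ iterations. We compare one implemented iteration with the exact one from the same state and with the same $S$.

1) Strong convexity gives $\|\mathbf z-\mathbf z^\star\|\le\sqrt{2\nu V}$. The gradient maps are $\nu$-Lipschitz and $\eta\nu=1/3$. Hence the exact $\mathbf y-\mathbf x^\star$ and $\hat{\mathbf g}-\boldsymbol\lambda^\star$ each have norm at most $2\nu\|\mathbf z-\mathbf z^\star\|$, and

$$\|\mathbf y-\hat{\mathbf g}\|\le6\nu^{3/2}\sqrt V+2B.\tag{11}$$

For the same reason, evaluation errors change each vector in (5) by at most $2\delta\sqrt n$ in root mean square.

2) A gossip step multiplies $\mathbf s$ by $W\otimes I_m$ and adds an error of norm at most $\delta\sqrt{nm}$. Let $\mathbf s^0$ be its value before gossip. By (3), the result of $R$ steps differs from $\Pi\mathbf s^0$, in root mean square, by at most

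$$e^{-\gamma R/2}(\mathbb E\|\mathbf s^0\|^2)^{1/2}+R\delta\sqrt{nm}.$$

Since $\|S\|\le\sqrt\nu$, the two updates differ in root mean square by

$$O\big(\nu^{5/2}e^{-\gamma R/2}(v_t+B)+\nu R\delta\sqrt{nd}\big).$$

3) We have $\|\nabla V\|^2\le2\nu V$, so $\sqrt V$ is $\sqrt{\nu/2}$-Lipschitz. Theorem IV.3 and Minkowski's inequality give, for large $C$,

$$\begin{aligned}v_{t+1}&\le\Big(1-\frac\eta2\Big)v_t+O\big(\nu^3e^{-\gamma R/2}(v_t+B)+\nu^{3/2}R\delta\sqrt{nd}\big)\\&\le\Big(1-\frac\eta4\Big)v_t+\frac{\eta\varepsilon}{16\sqrt\nu}.\end{aligned}$$

As $v_0\le\sqrt\nu B$, it follows that $v_t\le2\sqrt\nu B$ for all $t$ and $v_T\le\varepsilon/(2\sqrt\nu)$. This proves the accuracy claim.

4) Every number sent in an iteration has magnitude at most $Z=\|\mathbf s^0\|+(R+1)\delta\sqrt{nm}$. This bound is independent of that iteration's graphs, and (11) gives $\mathbb EZ/\delta\le e^{O(\Lambda)}$. An integer $j$ has a self-delimiting code of length $O(\log(2+|j|))$. Jensen's inequality now gives the bound on bits. ∎

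**Nonsmooth Problems with Private Geometry.** An agent can enforce (2) without communication. We combine Gaussian smoothing of the objective [14] with Gaussian smoothing of a support function, as used in online learning [15].

**Lemma IV.5.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex, with all subgradients in a compact set $G$. Let $K$ be compact and convex. Suppose $\ell(G)\le\ell_1$ and $\ell(K)\le\ell_2$, where $\ell_1,\ell_2>0$. For each $\varepsilon>0$ there is a smooth, strongly convex $\tilde\phi$ such that $\tilde\phi\ge\phi-\varepsilon$ everywhere, $\tilde\phi\le\phi+\varepsilon$ on $K$, and*

$$\operatorname{tr}\nabla^2\tilde\phi\le\frac{2\ell_1^2}\varepsilon,\qquad \operatorname{tr}(\nabla^2\tilde\phi)^{-1}\le\frac{\ell_2^2}\varepsilon+\frac{d^2\varepsilon}{\ell_1^2}.$$

*Thus (2) holds with $\bar\kappa=2+2(\ell_1\ell_2/(d\varepsilon))^2$. Moreover,*

$$\|\nabla\tilde\phi(x)\|\le\max_{g\in G}\|g\|+\frac{\ell_1^2}{d\varepsilon}\max_{z\in K}\|x-z\|.\tag{12}$$

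*Proof.* Put $\sigma=\varepsilon/\ell_1$ and $\phi_\sigma(x)=\mathbb E\phi(x+\sigma u)$. Jensen's inequality and the bound $\phi(x+v)\le\phi(x)+h_G(v)$ give $\phi\le\phi_\sigma\le\phi+\varepsilon$. Integration by parts gives

$$\operatorname{tr}\nabla^2\phi_\sigma(x)=\sigma^{-1}\mathbb E\langle\nabla\phi(x+\sigma u),u\rangle\le\ell_1^2/\varepsilon.$$

Next, let $c=d\varepsilon/\ell_1^2$ and

$$\psi(\lambda)=\mathbb E h_K(\lambda+\varepsilon u/\ell_2)+\frac c2\|\lambda\|^2.$$

The subgradients of $h_K$ lie in $K$, so the same calculation gives $\operatorname{tr}\nabla^2\psi\le\ell_2^2/\varepsilon+cd$. Since $\psi(0)\le\varepsilon$, we have $\psi^*\ge-\varepsilon$. Since $\psi\ge h_K$, we have $\psi^*\le0$ on $K$.

Take $\tilde\phi=\phi_\sigma+\psi^*$. The first trace bound follows from $\nabla^2\psi^*\preceq I/c$. The second follows from

$$(\nabla^2\tilde\phi(x))^{-1}\preceq(\nabla^2\psi^*(x))^{-1}=\nabla^2\psi(\nabla\psi^*(x)).$$

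Finally, $\nabla\psi^*$ is $1/c$-Lipschitz and vanishes at $\nabla\psi(0)\in K$. This gives (12). ∎

**Theorem IV.6.** *Let each $f_i:\mathbb R^d\to\mathbb R$ be convex, with subgradients in a compact set $G_i$. Suppose $f$ has a minimizer in $\bigcap_iK_i$, where $K_i$ is compact and convex. Only agent $i$ needs to know $G_i$ and $K_i$.*

*Suppose all agents know $\ell_1,\ell_2>0$ and $D\ge1$ such that $\ell(G_i)\le\ell_1$, $\ell(K_i)\le\ell_2$, and $G_i,K_i$ lie in the centered balls of radii $D\ell_1,D\ell_2$. Put $\rho=\ell_1\ell_2/\varepsilon$ and $\Lambda=\log(2ndD(1+\rho)/\gamma)$.*

*Then $O((d+\rho)\Lambda^2/\gamma)$ gossip steps, with messages of expected length $O(\Lambda)$ bits, give each agent $j$ a point with $\mathbb Ef(x_j)\le\min f+3\varepsilon$.*

*Proof.* Rescale values and variables so that $\varepsilon=\ell_1=1$ and $\ell_2=\rho$. Agent $i$ applies Lemma IV.5 to $(f_i,K_i)$. The resulting functions have trace bounds $2$ and $\rho^2+d^2$, so Proposition IV.2(a) gives $\nu=O(d+\rho)$.

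Let $\tilde f$ be their average, with minimizer $\tilde x$. Let $x^\circ\in\bigcap_iK_i$ minimize $f$. Then $\tilde f(x^\circ)-\tilde f(\tilde x)\le2$, and strong convexity gives $\|\tilde x-x^\circ\|^2\le4(\rho^2+d^2)$.

Together with (12), this bounds $B$ by a polynomial in $n,d,D,\rho$. The factor that equalizes $L_Q$ and $L_Q^*$ is polynomially bounded as well. Theorem IV.4 therefore gives $\mathbb E\|x_j-\tilde x\|^2\le1$ at the stated cost. Since $\tilde f$ is 2-smooth,

$$\mathbb Ef(x_j)\le\mathbb E\tilde f(x_j)+1\le\tilde f(x^\circ)+2\le f(x^\circ)+3.\qquad∎$$

**Corollary IV.7.** *Let $d\ge2$ and $0<\varepsilon\le1$. Suppose agent $i$ privately holds a convex body $X_i$ whose uniform distribution has identity covariance and mean $c_i$. Assume $\bigcap_iX_i\ne\emptyset$ and that a bound on $\max_i\|c_i\|$ is known. Define the relative violation*

$$f_i(x)=\min\{t\ge0:\ x\in c_i+(1+t)(X_i-c_i)\}.$$

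*Then $\tilde O(d/(\gamma\varepsilon))$ gossip steps, with one number per message, give every agent a point whose expected average violation is at most $\varepsilon$.*

*Proof.* The subgradients of $f_i$ lie in the polar body $G_i=(X_i-c_i)^\circ$. For a centered convex body $K$ with identity covariance,

$$\ell(K^\circ)\le C\log d,\qquad\ell(K)\le Cd\log^2d.$$

These are Corollary 1.7 and bound (10) of Bizeul and Klartag [16], written as Gaussian averages. The second estimate is due to E. Milman.

A compact set $K$ containing the origin lies in the ball of radius $\sqrt{2\pi}\,\ell(K)$, because $\mathbb E\langle x,u\rangle_+=\|x\|/\sqrt{2\pi}$. So Theorem IV.6 applies with $K_i=X_i$, accuracy $\varepsilon/3$, $\ell_1\ell_2=O(d\log^3d)$ and $D=O(1+\max_i\|c_i\|)$. ∎

For such bodies, the ratio of circumradius to inradius can be as large as $d$. The general cutting-plane protocol [17] sends $\tilde O(d^2)$ numbers.

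## V. LOWER BOUND FOR DENSE MESSAGES

We now compare TSPD with all protocols for two agents on a permanent link. In each round, both agents send a nonempty self-delimiting bit string. It may depend arbitrarily on the sender's function, earlier messages and shared randomness. Costs are measured in the worst case.

Let $\mathcal F_d$ consist of the $C^2$ strongly convex functions $\phi$ on $\mathbb R^d$ such that

$$\operatorname{tr}\nabla^2\phi\le2d,\qquad\operatorname{tr}(\nabla^2\phi)^{-1}\le2d,\qquad\|\nabla\phi(0)\|\le\sqrt d.$$

A protocol *solves* $\mathcal F_d$ if, for all $f_1,f_2\in\mathcal F_d$, agent 1 outputs $x$ with $f(x)\le\min f+1/50$ with probability at least $2/3$.

**Theorem V.1.** *There is an absolute constant $c>0$ such that the following hold for all large $d$.*

*(i) $\mathcal F_d$ can be solved with $O(d\log^3d)$ bits, and $\Omega(d\log d)$ bits are necessary.*

*(ii) If messages have at most $M$ bits, where $M\ge d$, then solving $\mathcal F_d$ takes at least $c(d/\log M)^{1/3}-1$ rounds.*

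*(iii) If every round carries at least $d$ bits, then solving $\mathcal F_d$ takes $\Omega(d^{4/3}/\log^{1/3}d)$ bits.*

Part (iii) covers methods that exchange dense vectors at any finite precision, even one bit per coordinate.

The proof uses pointer chasing on a complete $N$-ary tree of depth $k$. Each internal vertex points to a uniformly random child, and each leaf carries a uniformly random bit, all independently. Pointers at alternating depths belong to alternating agents. The bits belong to agent 1. The goal is to find the bit reached from the root. The next lemma is standard round elimination [18], [19], and we include its proof.

**Lemma V.2.** *Consider a protocol with $k$ alternating messages of $J$ bits, started by the agent that does not hold the root pointer. Any answer determined by the transcript and shared randomness is correct with probability at most $1/2+k\sqrt{J/N}$.*

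*Proof.* We use induction, for either owner of the root. The case $k=0$ is immediate. For $k\ge1$, fix the protocol's randomness by averaging.

Let $Z$ be the first message, and let $Y_1,\dots,Y_N$ be its sender's inputs in the subtrees of the root. These inputs are independent, so $\sum_aI(Z;Y_a)\le J$. The root pointer $a$ is uniform and independent of $(Z,Y)$. By Pinsker's and Jensen's inequalities, making $Z$ independent of $Y_a$ changes the law of $(a,Z,Y_a)$ by at most $\sqrt{J/N}$ in total variation.

Given an instance of depth $k-1$, the agents draw $a$ and $Z$ publicly and place the instance in subtree $a$. The first sender samples its remaining input conditionally on $(Z,Y_a)$, choosing arbitrarily if that pair is impossible. The other agent samples its remaining input independently. They then run the last $k-1$ messages. This loses at most $\sqrt{J/N}$ in success probability, and the induction hypothesis applies. ∎

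*Proof of Theorem V.1.* Functions in $\mathcal F_d$ are $2d$-smooth and $1/(2d)$-strongly convex. Hence $\|x^\star\|\le2d^{3/2}$, and every valid output has norm at most $3d^{3/2}$.

For the upper bound in (i), apply Theorem IV.4 with $m=1$, $\nu=8d$ and $\gamma=1$. Both $B$ and $1/\varepsilon$ are polynomial in $d$. Markov's inequality turns the expected error and cost into the required bounds, with the protocol stopped if it exceeds its budget.

For the lower bound in (i), take $f_1=\frac12\|x\|^2$ and $f_2=\frac12\|x-a\|^2$ with $\|a\|\le\sqrt d$. A valid output lies within $1/5$ of $a/2$. By volume, there are at least $d^{d/2}$ choices of $a$ at mutual distance greater than one. For some fixed randomness, two thirds of them need distinct transcripts.

Part (iii) follows from (ii) with $M=d^2$, since a single longer message already exceeds the claimed bound. It remains to prove (ii).

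1) *Parameters.* For a large absolute constant $C_1$, set

$$J=\lceil M+C_1d\log d\rceil,\quad N=64d^2J,\quad k=\Big\lfloor\Big(\frac d{97\ln N}\Big)^{1/3}\Big\rfloor,\quad b=\lceil96k^2\ln N\rceil.$$

Then $kb\le d$ and $\ln N=O(\log M)$. If $k<3$, the claim is trivial for small $c$. So assume $k\ge3$.

2) *Encoding the leaves.* Give each nonroot vertex an independent uniform vector in $\{\pm b^{-1/2}\}^b$. For a leaf $p$, let $v_{p,j}$ be the vector of its ancestor at depth $j$. Put $c_j=2(-1)^j$ for $j<k$ and $c_k=(-1)^k$. Padding with zeros to dimension $d$, define

$$x_p=(v_{p,1},\dots,v_{p,k}),\qquad a_p=(c_1v_{p,1},\dots,c_kv_{p,k}).$$

Then $\langle a_p,x_p\rangle=\sum_jc_j=-1$.

Suppose the paths to $p\ne q$ first differ at depth $j$. Their common part contributes $0$ to $\langle a_q,x_p\rangle$ if $j$ is odd, and $-2$ if $j$ is even. The remainder is a sum of at most $kb$ independent symmetric terms, each of magnitude at most $2/b$. By Hoeffding's inequality, its magnitude exceeds $1/2$ with probability at most $2e^{-b/(32k)}\le2N^{-3k}$.

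A union bound over the $N^{2k}$ pairs lets us fix the vectors so that

$$\langle a_q,x_p\rangle\ge-\tfrac12\quad(j\text{ odd}),\qquad\langle a_q,x_p\rangle\le-\tfrac32\quad(j\text{ even}).\tag{13}$$

3) *The objectives.* Let agent 1 hold the pointers into odd depths and the leaf bits $z_q$. Let $P_i$ be the set of leaves whose paths obey agent $i$'s pointers. Then $P_1\cap P_2=\{p\}$, where $p$ is the target leaf. Define

$$\phi_1(x)=\max_{q\in P_1}\{\langle a_q,x\rangle+z_q/2\},\qquad\phi_2(x)=\max_{q\in P_2}\{-\langle a_q,x\rangle\}.$$

Choosing $q=p$ in both maxima shows that $\phi:=(\phi_1+\phi_2)/2\ge z_p/4$ everywhere.

Any other path in $P_1$ first differs from $p$ at an even depth, and any other path in $P_2$ at an odd depth. By (13), both maxima at $x_p$ are attained by $q=p$. Therefore

$$\min\phi=\phi(x_p)=z_p/4.\tag{14}$$

4) *Membership in $\mathcal F_d$.* Take $K=\operatorname{conv}\{x_q\}$ and $G=\pm\operatorname{conv}\{a_q\}$, with $q$ ranging over all leaves. We have $\|x_q\|=\sqrt k$ and $\|a_q\|\le2\sqrt k$. The usual bound on the maximum of $N^k$ Gaussians allows $\ell_2=k\sqrt{2\ln N}$ and $\ell_1=2\ell_2$. With $\varepsilon=1/50$,

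$$\frac{\ell_1\ell_2}{d\varepsilon}\le\frac{200}{97k}\le1.$$

Each agent applies Lemma IV.5 and sets $f_i(x)=\tilde\phi_i(\theta x)$, where $\theta=\sqrt{d\varepsilon}/\ell_1$. Both traces of $f_i$ are at most $2d$. By (12), $\|\nabla f_i(0)\|\le2\theta\ell_1\le\sqrt d$. Thus $f_i\in\mathcal F_d$.

5) *The reduction.* Suppose a protocol solves $\mathcal F_d$ in $r$ rounds, where we may assume $r\ge1$. By Lemma IV.5 and (14), a valid output satisfies

$$z_p/4\le\phi(\theta x)\le z_p/4+3/50.$$

The maps $x\mapsto\phi_i(\theta x)$ are $\sqrt d$-Lipschitz, and $\|x\|\le3d^{3/2}$. With $O(d\log d)$ further bits, agent 1 can send $x$ and $\phi_1(\theta x)$ precisely enough for agent 2 to compute $\phi(\theta x)$ within $1/100$. An output of larger norm is first replaced by zero. Agent 2 compares the value with $1/8$ and announces the bit.

This can be arranged as $2r+1$ alternating messages of $J$ bits, starting with agent 2. The extra data go in agent 1's last message. If $2r+1\le k$, Lemma V.2 bounds the success probability by $1/2+k/(8d)\le5/8$, a contradiction. Hence $r\ge k/2$, which proves (ii). ∎

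**Conclusions.** With a shared sparsifier acting on both primal and dual variables, communication is bounded in terms of the ratio between the arithmetic and harmonic means of the local Hessian eigenvalues. On $\mathcal F_d$, the resulting two-agent protocol is optimal up to logarithms, and every dense protocol is polynomially worse. We have not optimized local computation or the dependence on $\gamma$, and we do not claim that the exponent $4/3$ is sharp. It remains open whether the same rate is possible with the asynchronous, independently drawn edge masks of [1].
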